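\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mR{\mathbb R}\def\mN{\mathbb N}
\def\sC{\mathscr C}\def\cL{\mathcal L}\def\e{\mathrm e}\def\dif{\,\mathrm d}

\begin{document}

\title[Limits and Rates of Adaptive Zooming]{Limit Points and Exact Rates of the Adaptive Zooming Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At iteration $k$, Zhang's sampling-based optimizer rescales each coordinate by $A^k$, with $A$ uniform on $[a,1]$, and calls a Monte Carlo diffusion sampler. We determine where this algorithm converges, and how fast, when all its sample sizes are fixed.
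(i) Limits: under a nondegeneracy condition, the possible limits are exactly the local minimizers below the starting level that no change of a single coordinate improves.
(ii) Rates: the error is $k^{-\chi+o(1)}$, where $\chi$ is given by a Lyapunov exponent and is largest for diagonal Hessians. With one proposal per iteration, its largest value is $\pi^2/(8(1-a))$, whatever the dimension, the positive temperature and the sampler's parameters. We also find the exact rate for every slower zoom $A^{k^q}$. The fastest choice is $q=1/2$, while global convergence for all objectives holds if and only if $q\le1/d$.
(iii) Dimension: separable objectives with two-sided power growth are minimized in polynomial time. After a random rotation of the Rastrigin function, the algorithm stays forever at a poor local minimizer with probability $1-\e^{-\Omega(d)}$.
\end{abstract}

\maketitle

\section{Introduction}

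A zero-order method minimizes a function $U$ on $\mR^d$ from its values alone, and must decide at which length scales to look. Zhang \cite{Zh25b} proposed drawing these scales at random, separately for each coordinate, and sampling the rescaled Gibbs density by the stochastic transport of \cite{Zh25a}. He reports good results on multimodal benchmarks in high dimensions.

The convergence argument in \cite[Section 4]{Zh25b} treats the sampler as exact. An exact sampler, however, makes the zoom irrelevant, since every proposal then has the Gibbs law. The bound for the actual sampler \cite[Theorem 3.2]{Zh25b} deteriorates as the zoom enlarges the support of the target. We therefore ask:
\begin{center}
\emph{With its sample sizes fixed, what does the zooming algorithm converge to, and how fast?}
\end{center}

The closest earlier work falls into four groups.
\begin{itemize}
\item \textbf{Diffusion-based optimizers.} Guarantees for related methods are given in \cite{DJKLY,LLTT,Qiu,YPSQ}. They do not concern random coordinatewise scales.
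\item \textbf{Random search.} Global convergence is classically proved by a Borel--Cantelli argument \cite{SW81}. Ingber \cite{In89} used nearly log-uniform steps in each coordinate, and derived the schedule $\exp(-ck^{1/d})$ from the divergence of the harmonic series. The sufficiency of $q\le1/d$ below is essentially his argument. Salomon \cite{Sa96} observed that genetic algorithms with coordinatewise mutations lose their advantage when the benchmarks are rotated.
\item \textbf{Evolution strategies.} Adapting the step size to past successes gives linear convergence \cite{AH13,MFSA}. The scales considered here ignore the past, and the rates turn out to be slower.
\item \textbf{Randomized coordinate descent.} Chen, Li and Lu \cite{CLL} compare this gradient method, over finite blocks of time, with a product of random matrices, and prove that it avoids saddles; see also \cite{CLLi}. We borrow the idea of a blockwise comparison. In our setting neither a gradient nor a coordinate step appears in the algorithm, and both emerge in a scaling limit.
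\end{itemize}
We know of no earlier convergence theorem for the zooming algorithm at fixed sample sizes.

\subsection{The Sampler and the Zooming Algorithm}
Fix $d\ge2$, $n,N,M\in\mN$, $\epsilon,\gamma,\lambda>0$, $a\in(0,1)$ and $\theta\in(0,\infty]$. For $0\le j<M$ put $\sigma_j=1-j/M$ and $\tau_j=\sqrt{\lambda(\gamma+\epsilon(1-\sigma_j)/\sigma_j)}$. Given a Borel function $V:\mR^d\to(-\infty,\infty]$, the sampler \cite[Algorithm 2]{Zh25b} draws independent standard Gaussian vectors $Z_0/\sqrt\gamma,\xi_1,\dots,\xi_N,\zeta_0,\dots,\zeta_{M-1}$ and returns $Y=Z_M$, where
\begin{equation}\label{sampler}
\begin{split}
Z_{j+1}&=Z_j-\frac{\tau_j}M\sum_{l=1}^Np_{jl}\,\xi_l+\sqrt{\epsilon/M}\,\zeta_j,\\
p_{jl}&\propto w_j(Z_j,\xi_l)\,\e^{-\theta V(Z_j-\tau_j\sigma_j\xi_l)},\qquad \textstyle\sum_lp_{jl}=1.
\end{split}
\end{equation}
Here $w_j(z,\xi)=\exp\big(|\xi|^2/2-\lambda|z+\tau_j(1-\sigma_j)\xi|^2/(2\tau_j^2)\big)$. We use only that $w_j$ is positive, continuous and invariant under applying one orthogonal map to both arguments. If $\theta=\infty$, or if all $N$ values of $V$ are infinite, $p_{j\cdot}$ is uniform on the indices with the smallest value. We include $\theta=\infty$ because \cite{Zh25b} takes $\theta=10^{100}$.

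Fix a \emph{zoom exponent} $q\in(0,1]$ and a starting point $x_1$. Iteration $k\ge1$ uses fresh randomness and has three steps.
\begin{enumerate}[label=(\roman*)]
\item Draw $A_k$ uniformly from $[a,1]^d$ and set $\alpha_{k,i}=A_{k,i}^{k^q}$.
\item Run the sampler $n$ times independently for $V(y)=U(x_k+\alpha_k\odot y)$, where $\odot$ is the coordinatewise product. From the outputs $Y_k^j$ form the proposed steps $h_k^j=\alpha_k\odot Y_k^j$.
\item Let $x_{k+1}$ be the first point with the smallest value of $U$ in the list $x_k,x_k+h_k^1,\dots,x_k+h_k^n$.
\end{enumerate}
For $q=1$ this is \cite[Algorithm 3]{Zh25b} with the exponential decay update; the interval listed there is $[a,1]=[0.1,1]$. Its initial iteration, whose best proposal is always accepted, only produces $x_1$, which we take as given. Remark \ref{reading} covers other readings of the update.

\subsection{Intuition and Main Results}
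Put $c=1/(1-a)$ and $K=k^q$. Then $\mP(\alpha_{k,i}\le r)=c(r^{1/K}-a)_+$ for $0<r\le1$, so that
\begin{equation}\label{law}
\mP(\alpha_{k,i}\in\mathrm dr)=\frac cK\,r^{1/K}\,\frac{\mathrm dr}r,\qquad a^K\le r\le1.
\end{equation}
Let $q=1$. A given coordinate receives a scale of a given order with probability about $1/k$, and two coordinates do so with probability about $1/k^2$. Only the first series diverges. In the time $\log k$, the algorithm should thus be a scale-invariant search along one coordinate at a time. We prove the following.
\begin{itemize}
\item \textbf{Limits.} Under a nondegeneracy condition, $x_k$ converges. A point is its limit with positive probability exactly when it is a local minimizer, lies below the starting level, and minimizes $U$ on each of the $d$ coordinate lines through it (Theorem \ref{class}).
\item \textbf{Rates.} On the event of convergence to such a point $z$, Theorem \ref{rate} gives
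\[
\log\frac1{|x_k-z|}\sim
\begin{cases}
\chi\log k,&q=1,\\
\chi\,k^{1-q}/(1-q),&1/2<q<1,\\
\ell_*\sqrt k,&q=1/2,\\
k^q\log(1/a),&0<q<1/2.
\end{cases}
\]
Here $-\chi$ is a Lyapunov exponent determined by $\nabla^2U(z)$ and the parameters, and $\ell_*$ solves an explicit equation. Zooming more slowly than in \cite{Zh25b} thus gives much faster convergence.
\item \textbf{Dimension.} For $q=1$, separable objectives satisfy $\mE U(x_k)-\min U\le Cd\,(d\log d/k)^{\varrho}$ with $C,\varrho$ independent of $d$ (Theorem \ref{sep}). A rotation can prevent all progress forever (Theorem \ref{rot}).
\end{itemize}

\subsection{Organization and Notations}
Section \ref{s2} locates the limit points. Section \ref{s3} derives the scaling limit near a critical point. Section \ref{s4} proves the exact rates and the classification of limits. Section \ref{s5} treats high dimensions. We use the following notation.
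\begin{itemize}
\item $s_k=\sum_{j=1}^{k-1}j^{-q}$. The symbols $\mP_k,\mE_k$ denote conditioning on the iterations before the $k$th.
\item $\sC_m$ is the set of \emph{$m$-block minimizers}: the points $z$ with $U(y)\ge U(z)$ whenever $y$ differs from $z$ in at most $m$ coordinates. Such a point is \emph{strict} if equality forces $y=z$.
\item A critical point $z$ is \emph{regular} if $U$ is $C^2$ near $z$ and $H=\nabla^2U(z)$ is invertible, has positive diagonal entries, and is either diagonal or irreducible. Irreducible means that the graph of nonzero off-diagonal entries is connected.
\end{itemize}

\section{Basic estimates and location of the limit points}\label{s2}

In the next two lemmas, $C$ depends only on $a,n,N,M,\epsilon,\gamma,\lambda$. It is independent of $d$, $\theta$ and the objective.

\begin{lemma}\label{out}
The output $Y$ of \eqref{sampler} has the following properties.
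\begin{enumerate}[label=(\roman*)]
\item It lies in the span of the $N+M+1$ Gaussian vectors, and
\[
|Y_i|\le R_i:=|Z_{0,i}|+\max_j\tau_j\max_l|\xi_{l,i}|+\sqrt{\epsilon/M}\sum_j|\zeta_{j,i}|.
\]
The $R_i$ are i.i.d., with $\mP(R_i>t)\le C\e^{-t^2/C}$.
\item Each $Y_i$ has a density between $C^{-1}\e^{-Cy^2}$ and $C\e^{-y^2/C}$. The vector $Y$ has a density bounded below by $C^{-d}\e^{-C|y|^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because the $p_{jl}$ are convex weights. Write $Y=B+\sqrt{\epsilon/M}\,\zeta_{M-1}$. Then $B$ is independent of $\zeta_{M-1}$ and $|B_i|\le R_i$. The density of $Y_i$ is $\mE\phi(y-B_i)$, where $\phi$ is the $\mathcal N(0,\epsilon/M)$ density. For the upper bound, distinguish whether $R_i\le|y|/2$. For the lower bounds, restrict to $\{R_i\le C\}$ or to $\{\max_iR_i\le C\}$. For large $C$ these have probabilities at least $1/2$ and $2^{-d}$.
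\end{proof}

\begin{lemma}\label{basic}
The following hold for any rule that selects $x_{k+1}$ from $x_k,x_k+h_k^1,\dots,x_k+h_k^n$.
\begin{enumerate}[label=(\roman*)]
\item $\mE_k|x_{k+1}-x_k|\le Cdk^{-q}$.
\item For $\delta\in(0,1]$, the $\mP_k$-probability that some $h_k^j$ has more than $m$ coordinates of modulus above $\delta$ is at most $n\big(Cdk^{-q}\log(\e/\delta)\big)^{m+1}$.
\item $\mE_k|x_{k+1,i}-t|^{-1/2}\le(1+Ck^{-q})|x_{k,i}-t|^{-1/2}$ for all $i$ and $t\in\mR$. Consequently, $\e^{-Cs_k}|x_k-z|_\infty^{-1/2}$ is a supermartingale for $z\ne x_1$.
\item For $z\ne x_1$ and $L_k=-\log|x_k-z|$, almost surely
\[
L_k\le Cs_k+O(1),\qquad \varlimsup_{k\to\infty} L_k/k^q\le\log(1/a).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{law}, $\mE\alpha_{k,i}\le ck^{-q}$ and $\mP(\alpha_{k,i}R_i>\delta)\le ck^{-q}\,\mE\log_+(R_i/\delta)$. Since the variables $\alpha_{k,i}R_i$ are independent, (i) and (ii) follow.

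By \eqref{law} and Lemma \ref{out}, the conditional density of $h^j_{k,i}$ at $h$ is at most
\[
Ck^{-q}\int_0^\infty\e^{-h^2/(Cr^2)}\frac{\mathrm dr}{r^2}\le\frac{Ck^{-q}}{|h|}.
\]
Hence, for $w=x_{k,i}-t\neq0$,
\begin{align*}
\mE_k\Big|\frac{x_{k+1,i}-t}w\Big|^{-1/2}
&\le1+\sum_j\mE_k\big(|1+h^j_{k,i}/w|^{-1/2}-1\big)_+\\
&\le1+Ck^{-q}\int_{-2}^0\big(|1+u|^{-1/2}-1\big)\frac{\mathrm du}{|u|}.
\end{align*}
The integral is finite. Applying this to the largest coordinate of $x_k-z$ completes (iii).

A nonnegative supermartingale is almost surely bounded, which gives the first part of (iv). Since $\alpha_{k,i}\ge a^{k^q}$, Lemma \ref{out} gives $\mP_k(|x_k+h_k^j-z|\le a^{k^q}k^{-2})\le Ck^{-2}$. Only finitely many of these events occur, which gives the second part.
\end{proof}

From here to the end of Section \ref{s4}, $U:\mR^d\to\mR$ is continuous and coercive, meaning $U(x)\to\infty$ as $|x|\to\infty$. Thus $(x_k)$ is bounded. Constants may now depend on $d$, $q$ and $U$.

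\begin{theorem}\label{where}
Let $m=\min(d,\lfloor1/q\rfloor)$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, every limit point of $(x_k)$ lies in $\sC_1$, and at least one lies in $\sC_m$.
\item Let $z$ be a strict $m$-block minimizer with $U(z)<U(x_1)$. If $U$ is $C^2$ near $z$ and $\nabla^2U(z)$ is positive definite, then $\mP(x_k\to z)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Call an open ball $B$ with rational center and radius \emph{$j$-improvable} if there are $\delta>0$ and a vector $h$ with at most $j$ nonzero coordinates such that
\[
U(x+h')\le U(x)-\delta\qquad\text{for }x\in B,\ |h'-h|<\delta.
\]
These balls cover the complement of $\sC_j$. With probability at least $(2k^q)^{-j}$ we have $\alpha_{k,i}\ge1/2$ on the support of $h$. In that case $|h_k^1-h|<\delta$ as soon as $Y_k^1$ is within $\delta$ of $(h_i/\alpha_{k,i})_i$, a point of norm at most $2|h|$. By Lemma \ref{out},
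\[
\mE_k[U(x_k)-U(x_{k+1})]\ge C_B^{-1}k^{-qj}\mathbf 1_B(x_k).
\]
As $U$ is bounded below, almost surely
\begin{equation}\label{occ}
\sum_kk^{-qj}\mathbf 1_B(x_k)<\infty\quad\text{for every $j$-improvable ball $B$}.
\end{equation}
If no limit point lay in $\sC_m$, then $x_k$ would eventually stay in a finite union of $m$-improvable balls. This contradicts \eqref{occ}, because $qm\le1$.

For a $1$-improvable $B$, \eqref{occ} and Lemma \ref{basic}(i) give $\sum_k\mathbf 1_B(x_k)|x_{k+1}-x_k|<\infty$ almost surely. If $B$ contained a limit point, the sequence could travel from near that point to the complement of $B$ only finitely often. It would then eventually stay in $B$, again contradicting \eqref{occ}.

(ii) Choose $r>0$ so that $U$ is $C^2$ and strictly convex on $B(z,2r)$. There is $\delta\in(0,1)$ such that
\[
U(y)<U(z)+\delta\ \text{ and }\ \#\{i:|y_i-z_i|>2\delta\}\le m\quad\Longrightarrow\quad y\in B(z,r).
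\]
Otherwise a limit point of counterexamples as $\delta\to0$ would violate strictness. Take $0<\delta'<\min(\delta,U(x_1)-U(z))$ so small that
\[
D:=\{y\in B(z,r):U(y)<U(z)+\delta'\}\subset B(z,\delta).
\]
If $x_k\in D$ and the event of Lemma \ref{basic}(ii) fails, then $x_{k+1}\in D$. That event is empty if $m=d$. If $m<d$, its probability bounds are summable, since $q(m+1)>1$. So for a large $k_0$, a chain that is in $D$ at time $k_0$ stays there with probability at least $1/2$. It then converges to $z$ by (i), as $z$ is the only critical point in $\overline D$.

The proposals have everywhere positive densities. With positive probability they all land in $\{U>U(x_1)\}$ during iterations $1,\dots,k_0-2$, and all land in $D$ at iteration $k_0-1$. Then $x_{k_0}\in D$.
\end{proof}

\begin{corollary}
We have $U(x_k)\to\min U$ almost surely for every continuous coercive $U$ and every $x_1$ if and only if $q\le1/d$.
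\end{corollary}
\begin{proof}
For $q\le1/d$, use Theorem \ref{where}(i) with $m=d$. For $q>1/d$, let $x_*=(1,\dots,1)$ and $U(x)=\min(1+|x|^2,2|x-x_*|^2)$. The origin is a strict $(d-1)$-block minimizer with $U(0)=1>\min U$. Theorem \ref{where}(ii) applies whenever $U(x_1)>1$.
\end{proof}

This example satisfies $|x-x_*|^2/(2d)\le U(x)\le2|x-x_*|^2$. So the growth condition of \cite[Corollary 2.9]{Zh25b} does not ensure global convergence, for any values of $n,N,M,\theta$.

\begin{remark}\label{reading}
The text of \cite{Zh25b} also mentions an upper endpoint smaller than $1$ for the law of $A_{k,i}$. With that choice, or if $A_k$ is drawn only once, $\sum_k|\alpha_k|<\infty$. The expected movement after a late time, given the scales, is then small, and with positive probability no move occurs earlier. Hence the iterates stay in any given neighborhood of $x_1$ with positive probability, even for $U(x)=|x|^2$.
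\end{remark}

\section{Scaling limit near a critical point}\label{s3}

Let $z=0$ be a regular critical point with $U(0)=0$ and Hessian $H$. Put
\[
Q(y)=\tfrac12y^\top Hy,\qquad P_iy=\frac{(Hy)_i}{H_{ii}}e_i,\qquad G_i(\omega)=I-\omega P_i.
\]
Thus $G_i(\omega)$ is a Gauss--Seidel step with relaxation parameter $\omega$, and
\begin{equation}\label{drop}
Q(G_i(\omega)y)=Q(y)-\omega(2-\omega)\frac{(Hy)_i^2}{2H_{ii}},\qquad\det G_i(\omega)=1-\omega.
\end{equation}

For $r>0$, run the sampler $n$ times independently, with $V\equiv0$ if $\theta<\infty$ and with $V(w)=(rw_1-1)^2$ if $\theta=\infty$. Let $\omega_r$ be the number closest to $1$ among $rY^1_1,\dots,rY^n_1$, and define
\begin{equation}\label{nu}
\nu(J)=c\int_0^\infty\mP(\omega_r\in J)\frac{\mathrm dr}r,\qquad J\subset(0,2).
\end{equation}
This measure does not depend on $U$. By Lemma \ref{out}, it has full support and $\nu(\mathrm d\omega)\le C\dif\omega/\omega$.

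Take a Poisson process of triples $(s,i,\omega)$, with intensity $\mathrm ds\,\nu(\mathrm d\omega)$ for each $i$. Let $\Phi_t$ be the product of the matrices $G_i(\omega)$ with $s\le t$, later factors being on the left. The sum $\Sigma_t$ of these $\omega$ has all exponential moments. So the product converges absolutely and $\|\Phi_t-I\|\le\e^{C\Sigma_t}-1$. For Lipschitz $g$ set
\[
\cL g(y)=\sum_i\int_0^2\big[g(G_i(\omega)y)-g(y)\big]\nu(\mathrm d\omega).
\]
If $g$ is bounded and Lipschitz, so is $u(t,y)=\mE g(\Phi_ty)$ as a function of $y$, uniformly for bounded $t$. Moreover,
\begin{equation}\label{back}
\partial_tu=\cL u,
\end{equation}
and both sides are jointly continuous. To see this, reverse the order of the factors, which preserves the law of $\Phi_t$, and apply the compensation formula.

We record two further facts.
\begin{enumerate}[label=(F\arabic*)]
\item Every finite product of matrices $G_i(\omega)$, $\omega\in[0,2]$, is in the support of the law of $\Phi_1$. Indeed, $\nu$ has full support, and the sum of the marks $\omega\le\delta$ tends to $0$ with $\delta$.
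\item If $H$ is irreducible, a nonzero subspace invariant under all $P_i$ is $\mR^d$. Indeed, it contains some $e_i$ because $H$ is invertible, and it then contains every $e_j$ with $H_{ij}\ne0$.
\end{enumerate}

Fix $\Lambda>\max_{i,\,\omega\in[0,2]}\|G_i(\omega)\|$. The \emph{restricted chain} follows the algorithm, except that any move to a point of norm greater than $\Lambda|x_k|$ is cancelled. Lemma \ref{basic} applies to it, and $U(x_k)$ is still nonincreasing. Finally, define the continuous nonincreasing function
\begin{equation}\label{psi}
\psi(\ell)=\e^{-\ell}\Big(\frac{(\e^{-\ell}-a)_+}{1-a}\Big)^{d-1},\qquad\ell\in[0,\infty].
\end{equation}

\begin{lemma}\label{step}
Let $k\to\infty$ and $\rho\to0$ with $k^{-q}\log(1/\rho)\to\ell\in[0,\infty]$. For the restricted chain and every $R>0$,
\[
k^q\,\mE\big[g(x_{k+1}/\rho)-g(y)\,\big|\,x_k=\rho y\big]-\psi(\ell)\cL g(y)\to0,
\]
uniformly over $|y|\le R$ and $\|g\|_\infty+\operatorname{Lip}(g)\le1$.
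\end{lemma}
\begin{proof}
By compactness we may let $y$ and $g$ vary along the sequence, with $y\to\bar y$ and $g\to\bar g$ locally uniformly. Then $\cL g(y)\to\cL\bar g(\bar y)$. Let $F_i(r)$ be the expected increment of $g$ given that the largest scale is $\alpha_{k,i}=\rho r$. By \eqref{law}, the first term in the statement equals
\begin{equation}\label{split}
c\sum_i\int_0^{1/\rho}F_i(r)\,\psi\Big(k^{-q}\log\frac1{\rho r}\Big)\frac{\mathrm dr}r.
\end{equation}
Since $|h_k^j|\le\rho r|Y_k^j|$, we have $|F_i(r)|\le Cr$. A move that is not cancelled needs $r|Y^j_{k,i}|\le(\Lambda+1)R$ for some $j$, so also $|F_i(r)|\le C/r$. Dominated convergence therefore applies to \eqref{split}. This settles the case $\psi(\ell)=0$.

Suppose $\psi(\ell)>0$, and fix $i$ and $r$. For $0<\delta<r$, each other scale is at most $\delta\rho$ with conditional probability
\[
\frac{((\delta\rho)^{k^{-q}}-a)_+}{(r\rho)^{k^{-q}}-a}\to1.
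\]
It thus suffices to compute the limit for deterministic scales with $\alpha_k/\rho\to re_i$. Put $b=(H\bar y)_i/H_{ii}$. The potential $V(w)=U(\rho y+\alpha_k\odot w)$ satisfies, locally uniformly in $w$,
\begin{equation}\label{taylor}
\rho^{-2}V(w)\to Q(\bar y)+\tfrac12H_{ii}\big[(b+rw_i)^2-b^2\big].
\end{equation}

Use the same Gaussian vectors along the sequence. If $\theta<\infty$, then $\theta V\to0$, so each output converges to the output for $V\equiv0$. If $\theta=\infty$, each output converges to the output for $(b+rw_i)^2$, provided this limiting run meets no tie. A first tie, at step $j$ between $l\ne l'$, requires
\[
\xi_{l,i}=\xi_{l',i}\quad\text{or}\quad2(b/r+Z_{j,i})=\tau_j\sigma_j(\xi_{l,i}+\xi_{l',i}).
\]
Until then, $Z_{j,i}-Z_{0,i}$ is one of finitely many linear expressions in $\xi$ and $\zeta$. As $Z_0$ is independent of these and has a density, ties have probability zero.

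Denote the limiting outputs by $Y^j$. The numbers $b^2$ and $(b+rY_i^j)^2$, $1\le j\le n$, are almost surely distinct. By \eqref{taylor}, the selection in step (iii) eventually follows their order. If $b=0$, no move is made. If $b\ne0$, let $\omega$ be the number closest to $1$ among the $-rY_i^j/b$. The selected point, divided by $\rho$, tends to $G_i(\omega)\bar y$ if $\omega\in(0,2)$, and to $\bar y$ otherwise. By the choice of $\Lambda$, the move is eventually not cancelled.

Applying an orthogonal map that sends $e_i$ to $-\operatorname{sgn}(b)e_1$ shows that $\omega$ has the law of $\omega_{r/|b|}$. Since $\mathrm dr/r$ is invariant under dilations, \eqref{split} converges to $\psi(\ell)\cL\bar g(\bar y)$.
\end{proof}

\begin{proposition}\label{block}
Fix $T>0$, and let $k^+$ be the first integer with $s_{k^+}-s_k\ge T$. Start the restricted chain from $x_k=x$. Let $k\to\infty$ and $x\to0$, with $x/|x|\to v$ and $k^{-q}\log(1/|x|)\to\ell\in[0,\infty]$. If $q=1$, assume $\ell=0$. Then $x_{k^+}/|x|$ converges in law to $\Phi_{\psi(\ell)T}v$.
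\end{proposition}
\begin{proof}
For $q<1$ we have $k^+/k\to1$. So in all cases Lemma \ref{step} holds with $\rho=|x|$, uniformly over the iterations $j\in[k,k^+)$. Let $y_j=x_j/\rho$, and let $\kappa$ be the first $j$ with $|y_j|\ge R$. The function $g_R(y)=\min(|y|,R)$ satisfies $\cL g_R(y)\le C|y|$, with $C$ independent of $R$. Hence
\[
\mE g_R(y_{(j+1)\wedge\kappa})\le(1+Cj^{-q})\mE g_R(y_{j\wedge\kappa})+o(j^{-q}),
\]
and $\varlimsup\mP(\kappa\le k^+)\le\e^{CT}/R$.

For bounded Lipschitz $g$, put $u_j(y)=u(\psi(\ell)(s_{k^+}-s_j),y)$. Lemma \ref{step} and \eqref{back} give $\mE_j[u_{j+1}(y_{j+1})-u_j(y_j)]=o(j^{-q})$, uniformly on $\{j<\kappa\}$. Summing over $j$, we obtain
\[
\varlimsup\big|\mE g(y_{k^+})-\mE g(\Phi_{\psi(\ell)T}v)\big|\le2\|g\|_\infty\e^{CT}/R.
\]
Now let $R\to\infty$.
\end{proof}

We need two classical facts on random matrices; see \cite{Fu63} and \cite[Part A, Chapter III]{BL85}. Let $g_1,g_2,\dots$ be i.i.d.\ invertible matrices with $\mE\log_+\|g_1^{\pm1}\|<\infty$, and let $\gamma_1=\lim k^{-1}\mE\log\|g_k\cdots g_1\|$. Assume \emph{strong irreducibility}: no finite union of nonzero proper subspaces is invariant under the support of $g_1$. Then:
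\begin{enumerate}[label=(\alph*)]
\item $k^{-1}\mE\log|g_k\cdots g_1v|\to\gamma_1$ uniformly over unit vectors $v$;
\item if $|\det g_1|=1$ and the support generates an unbounded group, then $\gamma_1>0$.
\end{enumerate}

\begin{lemma}\label{lyap}
Suppose that $H$ is positive definite. Define
\[
\chi(H)=-\lim_{t\to\infty}\frac1t\mE\log\|\Phi_t\|,\qquad\chi_0=\int_0^2\log\frac1{|1-\omega|}\,\nu(\mathrm d\omega)<\infty.
\]
Then $t^{-1}\mE\log|\Phi_tv|\to-\chi(H)$ uniformly over unit vectors $v$. With $D=\operatorname{diag}(H_{11},\dots,H_{dd})$,
\[
0<\tfrac12\lambda_{\min}(D^{-1}H)\int_0^2\omega(2-\omega)\,\nu(\mathrm d\omega)\le\chi(H)\le\chi_0,
\]
and $\chi(H)=\chi_0$ if and only if $H$ is diagonal. If $n=1$ and $\theta<\infty$, then
\[
\chi_0=\frac{\pi^2}{8(1-a)}.
\]
\end{lemma}
\begin{proof}
By \eqref{drop}, the factors are contractions for the norm $\sqrt Q$, and $\mE\log|\det\Phi_t|=-td\chi_0$. In that norm $\|\Phi_t^{-1}\|\le|\det\Phi_t|^{-1}$. So the logarithmic moments are finite, and the limit defining $\chi(H)$ exists by subadditivity. Also
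\[
\sum_i\frac{(Hy)_i^2}{2H_{ii}}\ge\lambda_{\min}(D^{-1}H)\,Q(y).
\]
By \eqref{drop}, $\mE Q(\Phi_ty)$ therefore decays at rate at least $\lambda_{\min}(D^{-1}H)\int\omega(2-\omega)\dif\nu$. Jensen's inequality gives the lower bound.

If $H$ is diagonal, $\Phi_t$ is diagonal with entries $\pm\e^{-S_i(t)}$, where the $S_i$ are subordinators of mean $\chi_0t$. Since $\big|\log|\Phi_tv|+\chi_0t\big|\le\max_i|S_i(t)-\chi_0t|$, the law of large numbers gives uniform convergence and $\chi(H)=\chi_0$.

Let $H$ be irreducible. Consider a finite union of nonzero subspaces that is invariant under the support of $\Phi_1$, and a member $E$ of largest dimension. By (F1), $G_i(\omega)E$ is a member for each $\omega\in[0,1)$. By continuity it equals $E$, so $E=\mR^d$ by (F2). Thus (a) gives uniform convergence for integer $t$, and monotonicity of $Q(\Phi_tv)$ extends it to real $t$. The matrix $\Phi_1/|\det\Phi_1|^{1/d}$ has exponent $\chi_0-\chi(H)$. Its support contains $2^{1/d}G_1(1/2)$, which has the eigenvalue $2^{1/d}>1$. By (b), $\chi(H)<\chi_0$.

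If $n=1$ and $\theta<\infty$, then $\omega_r=rY_1$, where $Y_1$ has a symmetric density independent of $r$. So $\nu(\mathrm d\omega)=c\dif\omega/(2\omega)$, and
\[
\chi_0=\frac c2\Big(\int_0^1\frac{-\log u}{1-u}\dif u+\int_0^1\frac{-\log u}{1+u}\dif u\Big)=\frac c2\Big(\frac{\pi^2}6+\frac{\pi^2}{12}\Big).\qedhere
\]
\end{proof}

\section{Exact convergence rates and classification of the limits}\label{s4}

Both proofs in this section use the following reduction. Suppose that, almost surely on $\{x_k\to0\}$,
\begin{equation}\label{noblow}
|x_{k+1}|\le\Lambda|x_k|\quad\text{for all large }k.
\end{equation}
On this event the algorithm coincides, from some time $k_0$ on, with the restricted chain started from $x_{k_0}$ and driven by the same randomness. There are countably many $k_0$, and $x_{k_0}\ne0$ almost surely if $x_1\ne0$. So it suffices to prove almost sure asymptotic statements on $\{x_k\to0\}$ for the restricted chain, started at any time from any nonzero point.

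\begin{theorem}\label{rate}
Let $z\ne x_1$ be a regular local minimizer, $\chi=\chi(\nabla^2U(z))$ and $L_k=-\log|x_k-z|$. Almost surely on $\{x_k\to z\}$:
\begin{enumerate}[label=(\roman*)]
\item if $1/2<q\le1$, then $L_k/s_k\to\chi$;
\item if $q=1/2$, then $L_k/\sqrt k\to\ell_*$, the unique solution of $\ell_*=2\chi\psi(\ell_*)$;
\item if $0<q<1/2$, then $L_k/k^q\to\log(1/a)$.
\end{enumerate}
In particular, $|x_k-z|=k^{-\chi+o(1)}$ for $q=1$.
\end{theorem}
\begin{proof}
Take $z=0$ and $U(0)=0$, and let $\Lambda^2$ exceed the condition number of $H$. Then $\|\Phi_t\|<\Lambda$. Since $U(x_k)$ is nonincreasing, on $\{x_k\to0\}$ we have
\begin{equation}\label{mono}
L_{k'}\ge L_k-\log\Lambda\quad\text{for all large $k$ and all }k'\ge k.
\end{equation}
This holds for both chains and implies \eqref{noblow}. We work with the restricted chain from now on.

\emph{Step 1: increments over blocks.} Fix $\delta>0$. By Lemma \ref{lyap}, we can choose $T$ such that
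\[
\big|\mE\log|\Phi_tv|+\chi t\big|\le\delta T/2\qquad\text{for }0\le t\le T,\ |v|=1.
\]
Let $k_{l+1}=k_l^+$, so that $s_{k_l}\sim lT$. Put
\[
K_l=k_l^q,\qquad \Delta_l=\max(L_{k_{l+1}}-L_{k_l},-\log\Lambda),\qquad m_l=\mE_{k_l}\Delta_l.
\]
Lemma \ref{basic}(iii) gives $\mE_{k_l}\e^{|\Delta_l|/2}\le C_T$.

On $\{x_k\to0\}$, set $\psi_l=\psi(L_{k_l}/K_l)$ for large $l$. Every subsequence has a further subsequence along which $x_{k_l}/|x_{k_l}|\to v$ and $L_{k_l}/K_l\to\ell\in[0,\infty]$. If $q=1$, then $\ell=0$ by Lemma \ref{basic}(iv). Along it, Proposition \ref{block} and uniform integrability give $m_l\to-\mE\log|\Phi_{\psi(\ell)T}v|$. Therefore $|m_l-\chi T\psi_l|\le\delta T$ for all large $l$.

By the exponential moment bound, there is $\eta>0$ with $\mE_{k_l}\e^{\pm\eta(\Delta_l-m_l)}\le\e^{\eta\delta T}$ for all $l$. Markov's inequality then gives, for $l'<l$,
\[
\mP\Big(\Big|\sum_{j=l'}^{l-1}(\Delta_j-m_j)\Big|>\delta T(l-l')+\frac3\eta\log l\Big)\le2l^{-3}.
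\]
These probabilities are summable over $l'<l$. By \eqref{mono}, the truncation in $\Delta_l$ is eventually inactive. So almost surely on $\{x_k\to0\}$, for all large $l'$ and all $l>l'$,
\begin{equation}\label{ode}
\Big|L_{k_l}-L_{k_{l'}}-\chi T\sum_{j=l'}^{l-1}\psi_j\Big|\le2\delta T(l-l')+\frac3\eta\log l.
\end{equation}
By \eqref{mono}, asymptotic bounds on $L_k/s_k$ along $(k_l)$ extend to all $k$. The same holds for $L_k/k^q$ when $q<1$.

\emph{Step 2: $q>1/2$.} Lemma \ref{basic}(iv) gives $L_k=O(s_k)=o(k^q)$, so $\psi_l\to1$. By \eqref{ode}, every limit point of $L_k/s_k$ is within $2\delta$ of $\chi$. Since $\delta$ is arbitrary, (i) follows.

\emph{Step 3: $q\le1/2$.} Here $K_{l+1}-K_l\sim qTk_l^{2q-1}\to bT$, where $b=1/2$ if $q=1/2$ and $b=0$ otherwise. Also $\log l=o(K_l)$. Fix $\ell>0$ with $\chi\psi(\ell)\ne b\ell$, and run Step 1 with $3\delta<|\chi\psi(\ell)-b\ell|$. Set
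\[
W_l=\operatorname{sgn}\big(\chi\psi(\ell)-b\ell\big)\,\big(\ell K_l-L_{k_l}\big).
\]
Suppose that $l'$ is large and $W_j>0$ for $l'\le j<l$. Since $\psi$ is nonincreasing, \eqref{ode} gives
\[
W_l\le W_{l'}-\delta T(l-l')+\frac3\eta\log l.
\]
Thus $W_l\le0$ infinitely often. Moreover, $|W_{l+1}-W_l|=O(\log l)$ by \eqref{ode}. Applying the last display from the beginning of each positive stretch gives $(W_l)_+=O(\log l)=o(K_l)$.

Hence $\varliminf L_k/k^q\ge\ell$ if $\chi\psi(\ell)>b\ell$, and $\varlimsup L_k/k^q\le\ell$ if $\chi\psi(\ell)<b\ell$. For $q=1/2$ this proves (ii). For $q<1/2$ the lower bound holds for every $\ell<\log(1/a)$, and Lemma \ref{basic}(iv) completes (iii).
\end{proof}

\begin{remark}
Take $q=1$, $a=0.1$, $n=1$ and $\theta<\infty$. The error on $U(x)=|x|^2$ is then $k^{-\chi_0+o(1)}$ with $\chi_0=\pi^2/7.2\approx1.37$. Increasing $N$ or $M$ does not change this exponent. For $\theta=\infty$ and any $n$, the constant $\chi_0$ is again independent of $d$, because \eqref{nu} then involves only first coordinates.
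\end{remark}

\begin{theorem}\label{class}
Let $q=1$. Suppose that every point of $\sC_1$ is strict and regular, and that $x_1\notin\sC_1$. Then $x_k$ converges almost surely. The law of its limit is carried by the finite set
\[
\{z\in\sC_1:\ z\text{ is a local minimizer and }U(z)<U(x_1)\},
\]
and gives positive mass to each point of this set.
\end{theorem}
\begin{proof}
By Lemma \ref{basic}(ii) and the Borel--Cantelli lemma, almost surely, for every $B>0$ and all large $k$,
\begin{equation}\label{one}
x_{k+1}-x_k\text{ has at most one coordinate of modulus above }k^{-B}.
\end{equation}
The set $\sC_1$ is closed and its points are isolated. By Theorem \ref{where}, $(x_k)$ therefore has finitely many limit points, all in $\sC_1$ and all with the same value of $U$. If there were more than one, a subsequence of $(x_k,x_{k+1})$ would tend to a pair $(z,z')$ with $z\ne z'$. By \eqref{one}, these points differ in only one coordinate, contradicting strictness. So $x_k$ converges to some $z\in\sC_1$. As $z\ne x_1$, we have $U(z)<U(x_1)$.

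In view of Theorem \ref{where}(ii), it remains to exclude each $z\in\sC_1$ whose Hessian $H$ is not positive definite. Such an $H$ is irreducible. Take $z=0$ and $U(0)=0$. We claim that
\begin{equation}\label{escape}
\mP(Q(\Phi_1v)<0)>0\qquad\text{for every }v\ne0.
\end{equation}
Suppose this fails for some $v$. Let $\mathcal W$ be the group generated by the reflections $G_i(2)$; it preserves $Q$. For $y\in\mathcal Wv$, (F1) and \eqref{drop} give
\[
0\le Q(G_i(1)y)=Q(v)-(Hy)_i^2/(2H_{ii}).
\]
So the orbit $\mathcal Wv$ is bounded. It spans $\mR^d$ by (F2), and hence $\mathcal W$ is bounded. It therefore preserves an inner product, with Gram matrix $\Gamma$ say. Then $P_i=(I-G_i(2))/2$ is the $\Gamma$-orthogonal projection onto $\mR e_i$. This means that the $i$th row of $H$ is $H_{ii}/\Gamma_{ii}$ times that of $\Gamma$. Thus $H$ is a product of two positive definite matrices, and its eigenvalues are positive. This contradiction proves \eqref{escape}.

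Next we check \eqref{noblow}. By Lemma \ref{basic}(iv) and \eqref{one}, for large $k$ we can write $x_{k+1}=w+te_i$ with $|w|\le2|x_k|$. On $\{x_k\to0\}$, Taylor's formula eventually gives
\[
\tfrac14H_{ii}t^2-C|w|^2\le U(x_{k+1})\le U(x_k)\le C|x_k|^2.
\]
So \eqref{noblow} holds for some $\Lambda$ depending only on $H$, and we pass to the restricted chain.

On $\{x_k\to0\}$, take a subsequence along which $x_k/|x_k|\to v$. Proposition \ref{block}, with $T=1$ and $\ell=0$, gives along it
\[
\varliminf\mP_k(U(x_{k^+})<0)\ge\mP(Q(\Phi_1v)<0)>0.
\]
Once $U$ is negative, convergence to $0$ is impossible. But L\'evy's zero--one law gives $\mP_k(x_j\to0)\to1$ almost surely on $\{x_j\to0\}$. This event is therefore null.
\end{proof}

\section{High dimensional benchmark functions}\label{s5}

In this section $q=1$ and $x_1=0$. Constants are independent of $d$, $k$ and $\theta$. Each iteration costs $n(NM+1)$ evaluations of $U$, whatever the dimension.

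\subsection{Separable objectives}
We impose the growth condition of \cite[Corollary 2.9]{Zh25b} on each coordinate. It allows exponentially many local minimizers.

\begin{theorem}\label{sep}
Let $U(x)=\sum_iu_i(x_i)$ on $[-R,R]^d$ and $U=\infty$ elsewhere. Suppose that there are $t_i\in[-R,R]$ and $\kappa_0,\kappa_1,\kappa_2,p,\beta>0$ such that, on $[-R,R]$,
\[
\kappa_0|t-t_i|^p\le u_i(t)\le\kappa_1|t-t_i|^p,\qquad|u_i(t)-u_i(t')|\le\kappa_2|t-t'|^\beta.
\]
Then there are $C,\varrho>0$ such that, for all $d\ge2$ and $k\ge1$,
\[
\mE U(x_k)\le Cd\Big(\frac{d\log d}k\Big)^{\varrho}.
\]
\end{theorem}
\begin{proof}
Let $k\ge k_0:=\lceil C_0d\log d\rceil$ with $C_0$ large, and put $\eta=\e^{-k/(2cd)}$. Then $\eta^{1/k}\ge\max(a,1/2)$ and $\mP(\alpha_{k,j}>\eta)\le1/(2d)$. Let $\mathcal I$ be the event that every coordinate of $x_k$ is at distance more than $\sqrt\eta$ from $\pm R$. By Lemma \ref{basic}(iii) and Markov's inequality,
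\begin{equation}\label{bdry}
\mP(\mathcal I^c)\le Cdk^C\eta^{1/4}.
\end{equation}

Put $r_i=|x_{k,i}-t_i|/(2R)\le1$. For the indices with $r_i>2\eta$, the events
\[
E_i=\{r_i/2\le\alpha_{k,i}\le r_i,\ \ \alpha_{k,j}\le\eta\text{ for all }j\ne i\}
\]
are disjoint, and \eqref{law} gives $\mP_k(E_i)\ge(\log2)/(4k)$.

Let $\delta=(\kappa_0/(2\kappa_1))^{1/p}$. Let $J_i$ be the interval of length $\delta|x_{k,i}-t_i|$ that starts at $t_i$ and points towards $x_{k,i}$. On $J_i$ we have $u_i\le u_i(x_{k,i})/2$. Given scales in $E_i$, the condition $x_{k,i}+h^1_{k,i}\in J_i$ asks $Y^1_{k,i}$ to lie in a subinterval of $[-4R,4R]$ of length at least $2R\delta$. By Lemma \ref{out}, this has probability at least $1/C$. The event $|Y_k^1|_\infty>\eta^{-1/2}$ has probability at most $Cd\sqrt\eta$, which is as small as we wish for $C_0$ large. Outside it, every other coordinate moves by at most $\sqrt\eta$.

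The decrease of $U$ is always nonnegative, and $u_i(x_{k,i})\le C\eta^p$ when $r_i\le2\eta$. So on $\mathcal I$, for some $\varrho\in(0,1)$,
\begin{align*}
\mE_k[U(x_k)-U(x_{k+1})]&\ge\frac{2\varrho}k\sum_{i:\,r_i>2\eta}\Big(\frac{u_i(x_{k,i})}2-\kappa_2d\eta^{\beta/2}\Big)\\
&\ge\frac\varrho kU(x_k)-Cd^2\eta^{\min(p,\beta/2)}.
\end{align*}
Using \eqref{bdry} and $U(x_k)\le Cd$, we obtain
\[
\mE U(x_{k+1})\le(1-\varrho/k)\,\mE U(x_k)+Cd^2k^C\e^{-k/(Cd)}.
\]
For $C_0$ large, the last term is at most $(k+1)^{-2-\varrho}$. Since $(k+1)^\varrho(1-\varrho/k)\le k^\varrho$, it follows that $k^\varrho\,\mE U(x_k)\le Cdk_0^\varrho+1$. For $k<k_0$, use $U(x_k)\le Cd$.
\end{proof}

\subsection{The rotated Rastrigin function}
Let $f(t)=t^2+10(1-\cos2\pi t)$. This function is strictly convex on $[3/4,1]$, with $f'(3/4)<0<f'(1)$. So it has a local minimizer $t_0\in(3/4,1)$. Fix $R\ge1$ and put
\[
U(x)=\sum_if(t_0+x_i)\ \text{ on }[-R,R]^d,\qquad U=\infty\ \text{ elsewhere}.
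\]
This is the Rastrigin function, shifted so that the starting point is a local minimizer with $U(0)>d/2$, while $\min U=0$. Since $t^2\le f(t)\le(1+20\pi^2)t^2$, Theorem \ref{sep} shows that $U$ is minimized in polynomial time.

\begin{theorem}\label{rot}
Let $O$ be a Haar-distributed orthogonal matrix, independent of the algorithm's randomness. Run the algorithm on $x\mapsto U(Ox)$. Then
\[
\mP(x_k=0\text{ for all }k\ge1)\ge1-C\e^{-d/C}.
\]
\end{theorem}
\begin{proof}
Put $v(t)=f(t_0+t)-f(t_0)$ and $L=2+40\pi^2$, so that $|v'(t)|\le L|t|$. Define
\[
F(w)=\inf_{t\ne0}t^{-2}\sum_iv(tw_i).
\]
This function is even and $L$-Lipschitz on the unit ball. A step $h\ne0$ proposed from the origin is rejected if $F(Oh/|h|)>0$.

For a standard normal variable $\xi$ and $s\ne0$,
\[
\mE v(s\xi)=s^2+10\cos(2\pi t_0)(1-\e^{-2\pi^2s^2})\ge s^2.
\]
Also $s^{-2}|v(sy)-v(sy')|\le L|y-y'|(|y|+|y'|)/2$. For a unit vector $w$, let $\mu_w$ be the empirical law of the numbers $\sqrt d\,w_i$. Taking $s=t/\sqrt d$ and using the Cauchy--Schwarz inequality, we get
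\[
F(w)\ge1-L\,\mathcal W_2(\mu_w,\mathcal N(0,1)),
\]
where $\mathcal W_2$ is the Wasserstein distance. Let $w$ be uniform on the sphere. Writing it as a normalized Gaussian vector shows that this distance tends to $0$ in probability as $d\to\infty$. So the median of $F$ is at least $3/4$ for large $d$. L\'evy's inequality \cite{Le01} says that an $L$-Lipschitz function on the sphere deviates from its median by $t$ or more with probability at most $C\e^{-dt^2/(CL^2)}$. Hence, for some $c_0>0$,
\begin{equation}\label{conc}
\mP(F(w)\le1/2)\le C\e^{-2c_0d}.
\end{equation}

Let $k_*=\lceil\e^{c_0d}\rceil$. By Lemma \ref{out}(i), the steps proposed at iteration $k$ lie in a subspace of dimension at most $D=n(N+M+1)$. It is determined by the scales and the Gaussian vectors, so it is independent of $O$. Its unit sphere has a $1/(4L)$-net with at most $(1+8L)^D$ points. By \eqref{conc}, outside an event of probability $C(k_*+d)\e^{-2c_0d}$, we have $F(Ow)>1/2$ for all points $w$ of the first $k_*$ nets and for $w=\pm e_1,\dots,\pm e_d$. Then the first $k_*$ iterations make no move.

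Choose $\delta\in(0,1)$ with $v\ge0$ on $[-\delta,\delta]$. Apply Lemma \ref{basic}(ii) conditionally on $O$. Outside an event of probability $Cd^2(\log d)^2/k_*$, every step $h$ proposed after iteration $k_*$ has at most one coordinate of modulus above $\delta/(8L\sqrt d)$. If $|h|\le\delta$, it is rejected by the choice of $\delta$. Otherwise $h/|h|$ is within $1/(4L)$ of some $\pm e_i$. Then $F(Oh/|h|)>1/4$, and the step is again rejected. Adding the two exceptional probabilities completes the proof.
\end{proof}

\subsection{Discussion}
Most of the multimodal benchmarks in \cite{Zh25b} are separable. Theorem \ref{sep} gives a reason for good scaling on such functions, and Theorem \ref{rot} shows that it depends on the choice of axes. The zoom exponent controls a trade-off. Replacing $A^k$ by $A^{\sqrt k}$ turns a polynomial rate into $\e^{-(\ell_*+o(1))\sqrt k}$ and rules out limits that a change of two coordinates improves. Global convergence for all objectives needs $q\le1/d$.

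We have not treated Hessians that are reducible but not diagonal, nor the variance-based update of \cite{Zh25b}. The constants in this section are not optimized, and Theorem \ref{rot} is informative only for large $d$.

\end{document}
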